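\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Regret Analysis of Continuous Hyperparameter Tuning\\ for Generalized Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contextual bandit algorithms have hyperparameters that must be chosen while the data arrive. Kang, Hsieh and Lee tune $p$ of them with a second bandit, and show that the resulting method, Continuous Dynamic Tuning (CDT), has regret $\tilde O(T^{(p+2)/(p+3)})$. Their proof analyzes a Thompson sampling algorithm for switching Lipschitz bandits and compares two different histories. We give a one-page proof that needs neither step. After the random warm-up of CDT, every hyperparameter value in the search space leads to a nearly optimal arm, so the bound holds however the values are selected. The proof is self-contained, and its only probabilistic ingredients are two second-moment computations. It uses no Lipschitz or switching assumption on the effect of the hyperparameters, and it gives $\tilde O(T^{2/3})$ for every $p$ if the warm-up is lengthened.
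\end{abstract}

\section{Introduction}\label{sec:intro}

In a contextual bandit, a learner repeatedly picks one arm from a set of feature vectors and sees the reward of that arm alone. The generalized linear bandit (GLB) of \citet{filippi2010} takes the mean reward to be a known function of an unknown linear score. Most algorithms for it follow the Upper Confidence Bound (UCB) or Thompson Sampling (TS) principle \citep{li2010,agrawal2013,li2017}. Both kinds add an exploration term to an estimated reward, and the weight of this term is a hyperparameter that is hard to set in advance.

\citet{kang2024} proposed Continuous Dynamic Tuning (CDT) to learn $p$ hyperparameters online. CDT plays random arms for $T_1$ rounds. From then on a top layer, Zooming TS with Restarts, picks the hyperparameters, and a bottom layer runs the GLB algorithm with them. Their main result (Theorem~4.2 there) bounds the regret by $\tilde O(T^{(p+2)/(p+3)})$. Its proof requires 1) the regret theorem of the bottom algorithm under its theoretical hyperparameters, 2) a comparison of that idealized run with the actual one, through self-normalized and matrix concentration inequalities, and 3) a regret theorem for the top layer, applied under the assumption that the reward is a piecewise stationary Lipschitz function of the hyperparameters.

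We bound the regret of the played arm directly. The warm-up makes the smallest eigenvalue of the design matrix of order $T_1$, and later rounds cannot decrease it. The estimation error and the exploration term are then both $\tilde O(T_1^{-1/2})$, for all arms and all admissible hyperparameters at once. The regret is therefore $T_1+\tilde O(T/\sqrt{T_1})$, which is the claimed rate when $T_1=T^{2/(p+3)}$. The contributions are the following.

1) We prove the CDT regret bound for the unchanged algorithm from two short lemmas, without invoking any earlier regret theorem or exponential inequality. Linear and nonlinear links, UCB and TS are treated together. 2) The bound holds under fewer assumptions: the tuner is arbitrary, the noise needs only a bounded variance, and the search space need not contain the theoretical hyperparameters. 3) The top-layer theorem of \citet{kang2024} is no longer needed. Since it is of separate interest, we also give a short proof of it.

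\textbf{Notations:} $\norm{x}$ is the Euclidean norm, $\norm{x}_V^2=x^\top Vx$, and $\norm{\cdot}_F$ is the Frobenius norm. We write $\succeq$ for the semidefinite order and $\id$ for the identity function. $\tilde O(\cdot)$ hides powers of $\ln T$ and constants independent of $T$.

\section{Related Work}\label{sec:related}

The closest argument is that of \citet{ding2022}, on which \citet{kang2024} build. They tune over a finite set with EXP3. They observe that a warm-up keeps the estimator consistent along the tuned history, and so bound the regret of a fixed candidate on that history by $\tilde O(T^{2/3})$. They then add the regret of EXP3 against this candidate, which grows with the number of candidates. The use of the warm-up is theirs. Our point is that the estimate is uniform in the hyperparameter. It applies to the value actually played, and no comparison with a candidate is required.

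Bounds that do not rely on optimism appear elsewhere. \citet[Theorem~4]{li2017} analyze UCB-GLM with a small exploration rate, assuming growth of the smallest eigenvalue. \citet{benyahmed2026} derive such growth from curvature of the arm set, for LinUCB with any fixed positive rate. The tradeoff $T_1+T/\sqrt{T_1}$ is familiar from methods that separate exploration from exploitation \citep{langford2007}.

Our tools are classical, and we prove them in the form we need. Lemma~\ref{lem:noise} is the recursion of \citet{lai1982}, taken in expectation. It replaces the tail bound of \citet{abbasi2011}; see \citet{chen2026} for recent work on such expectations. Lemma~\ref{lem:round} localizes the likelihood equation as in \citet{chen1999} and \citet{li2017}, and treats the projected estimator as in \citet{filippi2010}. Appendix~\ref{app:zoom} follows the zooming analysis of \citet{kleinberg2019}.

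\section{Preliminaries}\label{sec:pre}

We work in the setting of \citet{kang2024}. At round $t\le T$ the learner receives an arm set $\X_t$ in the unit ball of $\R^d$. These sets are IID and may be infinite. The learner pulls $x_t\in\X_t$ and observes $y_t=\mu(x_t^\top\theta^*)+\epsilon_t$, where $\norm{\theta^*}\le S$ and all mean rewards lie in $[0,1]$. Given $x_t$ and everything that precedes it, $\epsilon_t$ has mean zero and variance at most $\sigma^2$. This includes $\sigma^2$-sub-Gaussian noise. With $x_{t,*}$ the best arm of $\X_t$, the regret is
\[
R(T)=\sum_{t=1}^T\E[\reg_t],\qquad \reg_t=\mu(x_{t,*}^\top\theta^*)-\mu(x_t^\top\theta^*)\in[0,1].
\]
The link $\mu:\R\to\R$ is the mean function of a minimal exponential family, so $\mu'$ is positive and continuous. Fix $0<\kappa\le1\le L$ with $\kappa\le\mu'\le L$ on $[-S-1,S+1]$.

The first $T_1$ arms are drawn at random and are IID. As in \citet{li2017} and \citet{ding2022}, their second moment satisfies $\Sigma=\E[x_1x_1^\top]\succeq\gamma I$ for a constant $\gamma>0$. \citet{kang2024} use this condition through their Lemma~G.1. Singular $\Sigma$ is treated in Remark~\ref{rem:singular}.

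At each round $t>T_1$ a \emph{tuner} selects a point of a box $A\subset\R^p$, by any rule that may use the past and its own randomness. This point fixes the exploration rate $\alpha_t\ge0$, the regularizer $\lambda_t\ge0$ if it is tuned, and any other hyperparameters. Let $b$ be an upper bound on $\alpha_t$ and $\lambda_t$ over $A$. \citet{kang2024} rescale $A$ to the unit cube, thus treating its size as a constant. We allow $b=\tilde O(1)$, so that $A$ can contain the theoretical exploration rate, which is of order $\sqrt{\ln T}$.

To describe the bottom layer, put
\[
G_t=\sum_{s<t}x_sx_s^\top,\qquad V_t=\lambda_tI+G_t,\qquad
\Psi_t(\theta)=\lambda_t\theta+\sum_{s<t}\bigl(\mu(x_s^\top\theta)-y_s\bigr)x_s .
\]
The map $\Psi_t$ is the gradient of the penalized negative log-likelihood. Whenever $V_t$ is invertible, a \emph{UCB or TS algorithm} computes an estimate $\hat\theta_t$ and pulls an arm $x_t$ such that
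\begin{gather}
\norm{\Psi_t(\hat\theta_t)}_{V_t^{-1}}\le\norm{\Psi_t(\theta^*)}_{V_t^{-1}}\quad\text{if $\Psi_t$ has a zero},\label{eq:est}\\
x_t\in\argmax_{x\in\X_t}\ \bigl\{h(x^\top\hat\theta_t)+\alpha_t\xi_t(x)\bigr\},\qquad |\xi_t(x)|\le Z_t\norm{x}_{V_t^{-1}}.\label{eq:sel}
\end{gather}
Here $h\in\{\id,\mu\}$, and $Z_t\ge0$ has mean at most a constant $z$. The four algorithms named in the theorem of \citet{kang2024} have this form with $z=\sqrt d$. In the table, $\zeta_t\sim N(0,I_d)$.
\begin{center}
\begin{tabular}{lllll}
\toprule
Algorithm & $\hat\theta_t$ & $h$ & $\xi_t(x)$ & $Z_t$\\
\midrule
LinUCB \citep{li2010} & ridge ($\mu=\id$) & $\id$ & $\norm{x}_{V_t^{-1}}$ & $1$\\
LinTS \citep{agrawal2013} & ridge ($\mu=\id$) & $\id$ & $x^\top V_t^{-1/2}\zeta_t$ & $\norm{\zeta_t}$\\
UCB-GLM \citep{li2017} & MLE & $\id$ & $\norm{x}_{V_t^{-1}}$ & $1$\\
GLM-UCB \citep{filippi2010} & projected MLE & $\mu$ & $\norm{x}_{V_t^{-1}}$ & $1$\\
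\bottomrule
\end{tabular}
\end{center}
Condition \eqref{eq:est} holds by definition in each case. The ridge and maximum likelihood estimates (MLE) are zeros of $\Psi_t$, and the projected MLE minimizes $\norm{\Psi_t(\cdot)}_{V_t^{-1}}$ over a set containing $\theta^*$. Further algorithms are covered in Remark~\ref{rem:other}.

\section{Main Results}\label{sec:main}

We first state a bound that holds for all tuners and then specialize it to CDT. The last subsection is independent of the first two.

\subsection{Regret under an Arbitrary Tuner}

\begin{theorem}\label{thm:any}
In the setting of Section~\ref{sec:pre}, let $2/\gamma\le T_1\le T$. For every UCB or TS algorithm and every tuner,
\[
R(T)\le T_1+\frac{4T}{\gamma^2T_1}+\frac{3LT}{\sqrt{\gamma T_1}}\left(\frac{2\sigma\sqrt{2d\ln T}+2S\sqrt b}{\kappa}+bz\right).
\]
\end{theorem}

The complete proof is in Appendix~\ref{app:main}. The three terms pay for the warm-up, for the event that it leaves some direction underexplored, and for the errors in the scores \eqref{eq:sel}.

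\subsection{Regret of Continuous Dynamic Tuning}

CDT is the case in which the tuner is Zooming TS, restarted every $T_2$ rounds. \citet{kang2024} write the warm-up length as $O(T^{2/(p+3)})$ and set it to $T^{2/(p+3)}$ in their proof. We take the same order.

\begin{theorem}[Theorem~4.2 of \citealp{kang2024}]\label{thm:cdt}
Run CDT with $p$ hyperparameters on a UCB or TS algorithm, such as LinUCB, UCB-GLM, GLM-UCB or LinTS. Take $T_1=\Theta(T^{2/(p+3)})$ and any $T_2$. Then
\[
R(T)\le\tilde O\bigl(T^{(p+2)/(p+3)}\bigr).
\]
\end{theorem}

\begin{proof}
For large $T$ we have $T_1\ge2/\gamma$, and Theorem~\ref{thm:any} gives $R(T)\le T_1+\tilde O(T/\sqrt{T_1})$. Both $T_1$ and $T/\sqrt{T_1}$ are $O(T^{(p+2)/(p+3)})$.
\end{proof}

The number $p$ enters only through the choice of $T_1$. With $T_1=\lceil T^{2/3}\rceil$, the same two lines give $R(T)\le\tilde O(T^{2/3})$. This improves the exponent for every $p\ge1$.

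\subsection{The Top Layer on Its Own}\label{subsec:zoom}

In this subsection $A$ is a compact doubling metric space, as in \citet[Appendix~C]{kang2024}. Pulling $v$ at round $t$ returns $f_t(v)$ plus IID centered $\tau_0^2$-sub-Gaussian noise. The function $f_t:A\to[0,1]$ is $1$-Lipschitz and changes $c(T)$ times. Let $\Delta_t(v)=\max f_t-f_t(v)$ and $R_L(T)=\sum_t\E[\Delta_t(v_t)]$, where $v_t$ is the pulled arm. Let $q$ be the largest zooming dimension of the $f_t$. Thus, for $0<\delta\le1$, the layer $\{v:\delta/2<\Delta_t(v)\le\delta\}$ is covered by $O(\delta^{-q})$ balls of radius $\delta$.

Zooming TS keeps a region $A_0$ and a set $J$ of active arms. An active arm has a count $n(v)$, an average reward $\hat f(v)$, and a ball around it of radius $r(v)=\sqrt{13\tau_0^2\ln T/(2n(v))}$. Every $H$ rounds, $A_0$ is reset to $A$ and $J$ to a fixed finite set whose balls cover $A$. Each of these initial arms starts with one placeholder reward in $[0,1]$. A round has three steps.
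\begin{enumerate}
\item \emph{Removal.} If $\hat f(v)-r(v)>\hat f(u)+2r(u)$ for some $u,v\in J$, delete $u$ from $J$ and its ball from $A_0$.
\item \emph{Activation.} If some point of $A_0$ lies in no active ball, add it to $J$ and pull it.
\item \emph{Selection.} Otherwise pull the active arm maximizing $I(v)=\hat f(v)+r(v)\max\{2,\sqrt{8\pi}\,\zeta_{t,v}\}$, where the $\zeta_{t,v}$ are IID standard normal.
\end{enumerate}

\begin{theorem}[Theorem~4.1 of \citealp{kang2024}]\label{thm:zoom}
If $c(T)>0$ and $H=\Theta\bigl((T/c(T))^{(q+2)/(q+3)}\bigr)$, then $R_L(T)\le\tilde O\bigl(c(T)^{1/(q+3)}T^{(q+2)/(q+3)}\bigr)$. If $c(T)=0$ and $H=T$, then $R_L(T)\le\tilde O\bigl(T^{(q+1)/(q+2)}\bigr)$.
\end{theorem}

The proof, in Appendix~\ref{app:zoom}, places the clipped TS index between two UCB indices. After that the usual zooming argument applies.

\section{Conclusion}

The regret bound of CDT follows from its warm-up and from the boundedness of its search space. It can be proved one round at a time, along the actual history, with no model of how the reward depends on the hyperparameters.

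\paragraph{Limitations and future works:} A bound that holds for every tuner cannot explain the advantage of CDT in the experiments of \citet{kang2024}. A guarantee that separates good tuners from poor ones would have to be finer, for instance by improving on the linear dependence on $b$ in Theorem~\ref{thm:any}.

\appendix

\section{Proof of Theorem~\ref{thm:any}}\label{app:main}

\subsection{Useful Lemmas}

Put $M_t=\sum_{s<t}\epsilon_sx_s$ and $W_t=I+G_t$.

\begin{lemma}\label{lem:noise}
However the arms are chosen, $\E\norm{M_t}_{W_t^{-1}}^2\le\sigma^2d\ln t$.
\end{lemma}

\begin{proof}
The quantities $M_s$, $x_s$ and $W_{s+1}$ are determined before $\epsilon_s$ is drawn. So the cross term in $\norm{M_s+\epsilon_sx_s}^2_{W_{s+1}^{-1}}$ has mean zero, and $W_{s+1}\succeq W_s$ gives
\[
\E\norm{M_{s+1}}_{W_{s+1}^{-1}}^2\le\E\norm{M_s}_{W_s^{-1}}^2+\sigma^2\,\E\norm{x_s}_{W_{s+1}^{-1}}^2 .
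\]
Taking determinants in $W_s=W_{s+1}-x_sx_s^\top$ yields
\[
\norm{x_s}_{W_{s+1}^{-1}}^2=1-\frac{\det W_s}{\det W_{s+1}}\le\ln\frac{\det W_{s+1}}{\det W_s}.
\]
Sum over $s<t$, and use $M_1=0$, $W_1=I$ and $W_t\preceq tI$.
\end{proof}

The second lemma is deterministic. It holds for every choice of the hyperparameters in $A$.

\begin{lemma}\label{lem:round}
Suppose $t>T_1$ and $G_t\succeq mI$ with $m>0$. Let $\beta_t=\norm{\Psi_t(\theta^*)}_{V_t^{-1}}$. Then
\[
\reg_t\le\frac{2L}{\sqrt m}\left(\frac{2\beta_t}{\kappa}+bZ_t\right).
\]
\end{lemma}

\begin{proof}
Let $\rho=2\beta_t/(\kappa\sqrt m)$. Since $\reg_t\le1\le L$, we may assume $\rho<1$. We first show that $\norm{\hat\theta_t-\theta^*}\le\rho$. For $\norm v\le1$ and $k\ge1$,
\begin{align}
v^\top\bigl(\Psi_t(\theta^*+kv)-\Psi_t(\theta^*)\bigr)
&=k\lambda_t\norm v^2+\sum_{s<t}x_s^\top v\,\bigl(\mu(x_s^\top\theta^*+kx_s^\top v)-\mu(x_s^\top\theta^*)\bigr)\notag\\
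&\ge\kappa\norm v_{V_t}^2.\label{eq:mono}
\end{align}
Indeed, every term is nondecreasing in $k$, and at $k=1$ all arguments of $\mu$ lie in $[-S-1,S+1]$.

For unit $v$, \eqref{eq:mono} and Cauchy--Schwarz give $v^\top\Psi_t(\theta^*+v)\ge\norm v_{V_t}(\kappa\sqrt m-\beta_t)>0$. A function with gradient $\Psi_t$ therefore attains its minimum over the closed unit ball around $\theta^*$ at an interior point. So $\Psi_t$ has a zero and \eqref{eq:est} applies.

Write $\hat\theta_t-\theta^*=kv$ with $k=\max\{1,\norm{\hat\theta_t-\theta^*}\}$. By \eqref{eq:mono} and \eqref{eq:est}, $\kappa\norm v_{V_t}^2\le2\beta_t\norm v_{V_t}$. Hence $\norm v\le\norm v_{V_t}/\sqrt m\le\rho<1$. This forces $k=1$, so $\norm{\hat\theta_t-\theta^*}\le\rho$.

Every arm has $|\alpha_t\xi_t(x)|\le bZ_t/\sqrt m$. Its score in \eqref{eq:sel} is thus within $e=L_h\rho+bZ_t/\sqrt m$ of $h(x^\top\theta^*)$, where $L_{\id}=1$ and $L_\mu=L$. Since $x_t$ maximizes the score, $h(x_{t,*}^\top\theta^*)-h(x_t^\top\theta^*)\le2e$. So $\reg_t\le2e$ if $h=\mu$, and $\reg_t\le2Le$ if $h=\id$. In both cases $\reg_t\le2L(\rho+bZ_t/\sqrt m)$.
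\end{proof}

\subsection{Proof of the Regret Bound}

\begin{proof}
Let $m=\gamma T_1/2\ge1$ and $\Omega=\{\norm{G_{T_1+1}-T_1\Sigma}_F\le m\}$. The warm-up matrices $x_sx_s^\top$ are IID with mean $\Sigma$ and Frobenius norm at most $1$, so $\E\norm{G_{T_1+1}-T_1\Sigma}_F^2\le T_1$. By Markov's inequality, $\Pr(\Omega^c)\le T_1/m^2=4/(\gamma^2T_1)$.

Fix $t>T_1$. On $\Omega$ we have $G_t\succeq G_{T_1+1}\succeq mI$, and so $V_t\succeq G_t\succeq W_t/2$. Also $V_t\succeq\lambda_tI$ and $\Psi_t(\theta^*)=\lambda_t\theta^*-M_t$. Hence, on $\Omega$,
\[
\beta_t\le\sqrt2\,\norm{M_t}_{W_t^{-1}}+S\sqrt b .
\]
By Lemma~\ref{lem:noise} and Jensen's inequality, the right side has mean at most $\sigma\sqrt{2d\ln T}+S\sqrt b$. Using Lemma~\ref{lem:round} on $\Omega$ and $\reg_t\le1$ on $\Omega^c$, we obtain
\[
\E[\reg_t]\le\frac4{\gamma^2T_1}+\frac{2L}{\sqrt m}\left(\frac{2\sigma\sqrt{2d\ln T}+2S\sqrt b}{\kappa}+bz\right).
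\]
Sum over $t>T_1$, add $T_1$ for the warm-up, and note that $2/\sqrt m\le3/\sqrt{\gamma T_1}$.
\end{proof}

\section{Supportive Remarks}\label{app:remarks}

\begin{remark}[Singular $\Sigma$]\label{rem:singular}
It is enough that all arms lie almost surely in the range of $\Sigma$, which is automatic when a finite arm set is sampled uniformly. If $\Sigma$ is singular, the algorithms need $\lambda_t>0$ in order to be defined. Let $P$ be the orthogonal projection onto the range. Then $P$ commutes with $V_t$ and $\Psi_t(P\theta)=P\Psi_t(\theta)$. Appendix~\ref{app:main} therefore applies inside the range, with $P\hat\theta_t$ and $P\theta^*$ in place of $\hat\theta_t$ and $\theta^*$, the same $\beta_t$, and $\gamma$ the least positive eigenvalue of $\Sigma$.
\end{remark}

\begin{remark}[Other algorithms]\label{rem:other}
A version of LinTS that draws a separate normal variable $\zeta_{t,a}$ for each of finitely many arms satisfies \eqref{eq:sel} with $Z_t=\max_a|\zeta_{t,a}|$.

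GLM-TSL \citep{kveton2020} samples using the Hessian $\nabla\Psi_t(\hat\theta_t)$ in place of $V_t$. Lemma~\ref{lem:round} uses the bound on $\xi_t$ only when $\norm{\hat\theta_t-\theta^*}\le1$. In that case the Hessian dominates $\kappa V_t$, so $Z_t=\norm{\zeta_t}/\sqrt\kappa$ works.

\citet{kang2024} write out their proof for LinUCB and LinTS, and appeal to consistency of the estimator for other algorithms. The same extension is available here. Suppose that, instead of \eqref{eq:est}, an estimator satisfies $\norm{\hat\theta_t-\theta^*}_{V_t}=\tilde O(1)$ with probability $1-1/T$ along the tuned history. On this event and $\Omega$ we have $\norm{\hat\theta_t-\theta^*}=\tilde O(m^{-1/2})$, and the last paragraph of the proof of Lemma~\ref{lem:round} gives the same rate.

Other hyperparameters, such as the step size of a solver run to convergence, do not affect \eqref{eq:est} or \eqref{eq:sel} and may be tuned freely.
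\end{remark}

\section{Proof of Theorem~\ref{thm:zoom}}\label{app:zoom}

This appendix is not used for Theorems~\ref{thm:any} and~\ref{thm:cdt}.

\begin{proof}
We may assume that $T$ is large. Fix an epoch in which $f_t=f$ does not change. Let $v^*$ maximize $f$, and write $\Delta=f(v^*)-f$.

At most $O(T)$ arms enter $J$ during the epoch. Give the $j$-th of them its own IID noise sequence, drawn in advance. Consider the event that, for all $j$ and all $k\le T$, the first $k$ terms of the $j$-th sequence have a sum of absolute value at most $\sqrt{6\tau_0^2k\ln T}$, and that every $\zeta_{t,v}$ is at most $\sqrt{6\ln T}$. These are $O(T^2)$ conditions, each failing with probability at most $2T^{-3}$. Their failure thus contributes $O(1)$ to the expected regret of the epoch, and we work on this event.

A placeholder reward contributes at most $1/n(v)$ to the error of $\hat f(v)$. So, for large $T$, $|\hat f(v)-f(v)|\le1/n(v)+\sqrt{6\tau_0^2\ln T/n(v)}\le r(v)$. With $\Lambda=1+\sqrt{48\pi\ln T}$, every active arm then satisfies
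\begin{equation}\label{eq:sandwich}
f(v)+r(v)\le\hat f(v)+2r(v)\le I(v)\le f(v)+\Lambda r(v).
\end{equation}
If the ball of $u$ contains $v^*$, then $\hat f(u)+2r(u)\ge f(u)+r(u)\ge f(v^*)\ge\hat f(v)-r(v)$ for all $v\in J$. Such a ball is not removed, so $v^*$ stays in $A_0$. At a selection step, $v^*$ therefore lies in the ball of some active $u$, and the selected arm $v$ has $I(v)\ge I(u)\ge f(v^*)$. By \eqref{eq:sandwich}, $\Delta(v)\le\Lambda r(v)$. A radius starts above $1$, changes only when its arm is selected, and then shrinks by a factor of at most $\sqrt2$. Consequently every arm that has entered $J$ satisfies at all times
\begin{equation}\label{eq:radius}
r(v)\ge\Delta(v)/(2\Lambda).
\end{equation}

Consider the layer $\delta/2<\Delta\le\delta$. By \eqref{eq:radius}, each of its arms keeps a radius above $\delta/(4\Lambda)$, so it is pulled $\tilde O(\delta^{-2})$ times. A newly activated point lies outside the ball of every earlier arm, whether active or removed. The arms activated in the layer are thus more than $\delta/(4\Lambda)$ apart. By the doubling property, a ball of radius $\delta$ contains $\Lambda^{O(1)}$ of them. Including the $O(1)$ initial arms, the layer has $\tilde O(\delta^{-q})$ pulled arms and costs $\tilde O(\delta^{-q-1})$.

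Sum over the dyadic values $\delta>\delta_0=H^{-1/(q+2)}$, and charge at most $\delta_0$ to each remaining pull. The epoch costs $\tilde O(\delta_0^{-q-1})+H\delta_0=\tilde O(H^{(q+1)/(q+2)})$. With $H=T$ this is the stationary bound. In general, at most $c(T)$ epochs contain a change, and each of them costs at most $H$. Therefore
\[
R_L(T)\le c(T)H+\lceil T/H\rceil\,\tilde O\bigl(H^{(q+1)/(q+2)}\bigr),
\]
and the stated choice of $H$ gives the switching bound.
\end{proof}

\end{document}
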